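# A Sharp Condition on the Weights of a Viscosity Algorithm for the Generalized Split Common Fixed Point Problem with Slowly Varying Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's viscosity algorithm for the generalized split common fixed point problem converges strongly for nonexpansive operators satisfying the conditions (R) and (Z). Among the hypotheses is that the relaxation weights $\beta_n$ stay away from $0$. Keeping the other bounds on the control sequences and the usual assumptions on the anchoring weights $\alpha_n$, we determine exactly how far this hypothesis can be weakened. Convergence holds for all such operators if and only if the weights satisfy a condition on short exponential sums. Whenever it fails, we construct a counterexample in a separable Hilbert space. For instance, if $\beta_n=0$ and $\alpha_n=(2+\cos n^c)/(3n)$ with $c>0$, convergence holds for all data precisely when $c<1$ or $c\ge2$.

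## 1. Introduction

Consider a nonzero bounded linear operator $A:H_1\to H_2$ between real Hilbert spaces. The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set that $A$ maps into another. Censor and Segal [2] replaced these sets by fixed point sets. Zhang [3] passed to infinite families in the generalized split common fixed point problem (GSCFPP):

$$x^*\in\bigcap_{n\ge1}\operatorname{Fix}(U_n),\qquad Ax^*\in\bigcap_{n\ge1}\operatorname{Fix}(T_n).\tag{1.1}$$

For nonexpansive $U_n,T_n$ and a contraction $f$, the algorithm of [3] is

$$y_n=\lambda_nx_n+(1-\lambda_n)V_nx_n,\qquad x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nU_ny_n,\tag{1.2}$$

where

$$V_n=\mathrm{Id}-\mu A^*(\mathrm{Id}-T_n)A,\qquad 0<\mu<1/\|A\|^2.\tag{1.3}$$

Throughout this paper, the control sequences lie in $[0,1]$ and satisfy

- (C1) $\alpha_n+\beta_n+\gamma_n=1$;
- (C2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
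- (C3) $\limsup\beta_n<1$;
- (C4) $0<\liminf\lambda_n\le\limsup\lambda_n<1$.

Zhang proved strong convergence for solvable problems when both operator sequences satisfy a slow variation condition (R) and a closedness condition (Z), and in addition

$$\liminf\beta_n>0,\qquad \lambda_{n+1}-\lambda_n\to0.\tag{1.4}$$

The lower bound on $\beta_n$ places the algorithm in the theory of strongly nonexpansive sequences [4]. In that setting, Aoyama, Kimura and Kohsaka [5] and Aoyama and Kohsaka [6] obtained strong convergence from (Z) without (R). The natural test of (R) is therefore what it yields when $\beta_n$ may be small or zero.

For one operator, constant $f$ and $\beta_n=0$, the algorithm is Halpern's iteration [7]. Sufficient conditions on its weights were given by Wittmann [8] and Xu [9]. Suzuki showed that (C2) is necessary and sufficient for the averaged iteration [10], and studied necessary conditions without averaging [11].

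Here we find the exact condition, called (F), for operator sequences satisfying (R) and (Z). Under (C1)–(C4), Zhang's conclusion holds for all data if and only if (F) holds (Theorem 3.4). Roughly, (F) forbids the $\alpha_n$ from oscillating at any nonzero frequency on short intervals, unless the preceding $\beta_n$ damp the oscillation. The frequency may change from one interval to the next, because slowly varying operators can follow it.

This obstruction differs from the one for a fixed operator. For explicit weights with $\beta_n=0$, Theorem 3.6 gives the exact order of operator variation at which convergence can first fail. For other explicit weights, convergence for all data is equivalent to the local Fourier uniformity conjecture for the Liouville function [12, 13].

The proofs borrow Suzuki's reduction to a constant anchor [14], the averaging inequality behind Baillon's ergodic theorem [15], and a covering argument in the style of Katznelson and Weiss [16].

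## 2. Preliminaries

Write $F(\{T_n\})$ for the set of common fixed points of nonexpansive operators $T_n$. As in [3], the sequence satisfies

- **(R)** if $\sup_{y\in D}\|T_{n+1}y-T_ny\|\to0$ for every bounded set $D$;
- **(Z)** if $F(\{T_n\})$ is nonempty and contains every weak cluster point of every bounded sequence $\{x_n\}$ with $x_n-T_nx_n\to0$.

Condition (Z) also applies along subsequences, since the missing terms can be filled with a common fixed point.

An *interval* is a finite set of consecutive positive integers. For a finite set $E\subset\mathbb N$, put

$$\alpha(E)=\sum_{k\in E}\alpha_k,\qquad \beta^+(E)=\sum_{k\in E}\beta_{k+1},\qquad \Phi(E)=\max_{|z|=1}\Big|(1-z)\sum_{k\in E}\alpha_kz^k\Big|.$$

Note that $\Phi(E)\le2\alpha(E)$. Let $J_m$ be the shortest interval starting at $m$ with $\alpha(J_m)\ge1$. Then $\alpha(J_m)\le2$. For fixed $L$ and large $m$, the $L$-neighborhood of $J_m$ has $\alpha$-weight at most $3$. For $E\subset\mathbb N$, define the subadditive upper density

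$$d(E)=\limsup_{m\to\infty}\alpha(E\cap J_m).$$

A property holds for *almost all* $n$ if its exceptional set has $d=0$.

Call an interval $I$ *$\varepsilon$-good* if

$$\Phi(I)\le\varepsilon\big(\alpha(I)+\beta^+(I)\big).\tag{2.1}$$

Let $B(\varepsilon,L)$ be the set of $n$ that are not the right endpoint of any $\varepsilon$-good interval of length at most $L$. Our condition is

$$\lim_{L\to\infty}d\big(B(\varepsilon,L)\big)=0\quad\text{for every }\varepsilon>0.\tag{F}$$

Singletons show that (F) holds if $\alpha_n=o(\beta_{n+1})$, and hence under (1.4). It also holds if $\alpha_{n+1}/\alpha_n\to1$, since then $\Phi(I)\le(2/L+o(1))\alpha(I)$ for intervals of length $L$ moving to infinity.

The following lemmas will be needed.

**Lemma 2.1** (see [3, Lemma 3.1 and the proof of Theorem 3.3]). *Let the $T_n$ be nonexpansive with $A^{-1}F(\{T_n\})\ne\emptyset$. Then the operators (1.3) are nonexpansive and $F(\{V_n\})=A^{-1}F(\{T_n\})$. If $\{T_n\}$ satisfies (Z), so does $\{V_n\}$.*

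The last assertion does not require (R). It follows from the inequality $\mu\|(\mathrm{Id}-T_n)Ax\|^2\le2\langle x-V_nx,x-p\rangle$, valid for $p\in A^{-1}F(\{T_n\})$.

**Lemma 2.2** (Kirszbraun–Valentine, see [17]). *A nonexpansive map from a subset of a Hilbert space $H$ into $H$ has a nonexpansive extension to $H$.*

The next lemma is a block form of a standard lemma from [9].

**Lemma 2.3.** *Suppose that $t_n\ge0$, that $t_{n+1}\le(1-\alpha_n)t_n+\delta_n$ for large $n$, and that*

$$\limsup_{m\to\infty}\ \max_{I\subset J_m}\sum_{k\in I}\delta_k\le0,$$

*where $I$ ranges over intervals. Then $t_n\to0$.*

*Proof.* Let $\omega_m\to0$ be the positive part of the maximum. For large $m$ and $n\in J_m$,

$$t_{n+1}\le t_m\prod_{k=m}^n(1-\alpha_k)+\sum_{k=m}^n\delta_k\prod_{j=k+1}^n(1-\alpha_j).$$

The products in the sum lie in $[0,1]$ and are nondecreasing in $k$, so summation by parts bounds the sum by $\omega_m$. Thus $t_{n+1}\le t_m+\omega_m$, and $t_{n+1}\le e^{-1}t_m+\omega_m$ when $n=\max J_m$. Iterate over consecutive intervals $J_m$. ∎

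**Lemma 2.4.** *Suppose that each $n$ in a finite set $E$ is the right endpoint of an interval $I_n$. Then a pairwise disjoint subfamily of the $I_n$ covers $E$.*

*Proof.* Repeatedly select the interval of the largest point not yet covered. ∎

Call an interval $I$ *$\sigma$-flat* if $\Phi(I)\le\sigma\alpha(I)$.

**Lemma 2.5.** *If $I$ is $\sigma$-flat and $0<\sigma\le1$, then $\alpha_k\le2\sqrt\sigma\,\alpha(I)$ for all $k\in I$.*

*Proof.* The coefficient $\alpha_k$ is at most the mean of $|\sum_{j\in I}\alpha_je^{ijt}|$ over $|t|\le\pi$. This function is at most $\alpha(I)$ everywhere. It is at most $\sqrt\sigma\,\alpha(I)/2$ for $|t|\ge\pi\sqrt\sigma$, because $|1-e^{it}|\ge2|t|/\pi$. ∎

Let $\{p_k\}$ be a sequence in the unit ball of a Hilbert space, extended by zero to all $k\in\mathbb Z$ if necessary. Put $D_0(k)=\|p_k\|^2$ and $D_h(k)=\|p_{k+h}-p_k\|^2$ for $h\ge1$. Call $n$ *$L$-regular* if

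$$\Big\|\sum_{|k|\le L}t_kp_{n+k}\Big\|\le2\max_{|z|=1}\Big|\sum_{|k|\le L}t_kz^k\Big|\quad\text{for all real }t_k.\tag{2.2}$$

**Lemma 2.6.** *For every $L$ there are $Q\in\mathbb N$ and $\delta>0$, depending only on $L$, such that $n$ is $L$-regular whenever $|D_h(k+1)-D_h(k)|\le\delta$ for $0\le h\le Q$ and $|k-n|\le Q$.*

*Proof.* Otherwise take counterexamples with $n=0$, $\delta=1/Q$ and $Q\to\infty$, normalized so that the maximum in (2.2) is $1$. Then $|t_k|\le1$. Along a subsequence, all coefficients and all inner products $\langle p_k,p_l\rangle$ converge.

The limiting Gram matrix is positive semidefinite and depends only on $k-l$. By Herglotz's theorem, it equals $\int z^{k-l}\,d\nu$ for a positive measure $\nu$ on the circle of mass at most $1$. The failure of (2.2) now gives $4\le\int|\sum t_kz^k|^2\,d\nu\le1$, a contradiction. ∎

## 3. Main Results

We begin with the operator from which the counterexamples are built. It rotates a planar component for a prescribed time and then sends the orbit to a fixed ray, with no loss of norm.

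Regard $\mathbb C$ as a real plane in a Hilbert space $H$, with orthogonal projection $P$. Let $X\perp\mathbb C$ be a closed subspace with orthonormal basis $e,g_0,g_{-1},\dots$. Let $|z|=|\zeta|=1$, where $z$ is not a root of unity. For $k\le0$ and $0\le\varphi\le\pi/4$, define the unit vectors

$$q_k=\frac{\zeta z^k+2g_k}{\sqrt5},\qquad v(\varphi,k)=\cos\varphi\;e+\sin\varphi\;q_k.$$

**Lemma 3.1.** *There is a nonexpansive operator $R:H\to\mathbb C\oplus X$ such that, for all $t\ge0$,*

$$R(tv(\varphi,k))=tv(\varphi,k+1)\quad(k<0),\qquad R(tv(\pi/4,0))=te.\tag{3.1}$$

*In particular $R(te)=te$. Moreover,*

$$|1-z|\,\|Px\|\le\sqrt{10}\,\|x-Rx\|\quad\text{for all }x\in H.\tag{3.2}$$

*Proof.* Since $\langle q_k,q_l\rangle$ depends only on $k-l$, the first prescription preserves inner products. For $k<0$,

$$\langle v(\pi/4,0),v(\varphi,k)\rangle\le\frac{\cos\varphi+\frac15\sin\varphi}{\sqrt2}\le\cos\varphi=\langle e,v(\varphi,k+1)\rangle.$$

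Thus (3.1) preserves norms and does not decrease inner products, so it defines a nonexpansive map. Extend this map by Lemma 2.2 and compose with the projection onto $\mathbb C\oplus X$.

If a nonexpansive $S$ satisfies $S(tv)=tv'$ for all $t\ge0$, where $v,v'$ are unit vectors, then

$$\langle Sx,v'\rangle\ge\langle x,v\rangle\quad\text{for all }x.\tag{3.3}$$

To see this, expand $\|Sx-tv'\|^2\le\|x-tv\|^2$, divide by $t$ and let $t\to\infty$. Applying (3.3) to $R$ and $v=v(\pi/4,k)$, $k<0$, gives

$$\langle x,\zeta z^k(1-z)+2(g_k-g_{k+1})\rangle\le\sqrt{10}\,\|x-Rx\|.$$

As $k\to-\infty$, we have $g_k\rightharpoonup0$, and $z^k$ clusters at every point of the circle. This proves (3.2). ∎

In the remaining proofs we use the shifted notation

$$p_k=x_{k+1},\qquad S_k=U_{k+1},\qquad b_k=\beta_{k+1}.$$

**Theorem 3.2.** *Assume (C1)–(C4), and suppose that (F) fails. Then there are a separable Hilbert space, a constant map $f$, and nonexpansive operators $U_n$ satisfying (R) and (Z), with $F(\{U_n\})=\{0\}$, such that (1.2) with $V_n=\mathrm{Id}$ does not converge strongly for any $x_1$.*

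*Proof.* There are $\varepsilon\in(0,1)$ and $a>0$ such that $d(B(\varepsilon,L))>2a$ for all $L$. The construction has four steps.

*Step 1. Selection of blocks.* For each stage $j=1,2,\dots$, we choose finitely many disjoint intervals $W$, called blocks. They lie to the right of all earlier blocks and inside one interval of $\alpha$-weight at most $3$, and their total weight exceeds $a$. Each block consists, in order, of a *switch* of $j$ indices, a *ramp* of $j$ indices and a nonempty *core* $W^\circ$, with

$$\alpha(W)\le(1+\varepsilon/4)\alpha(W^\circ),\qquad\Phi(W^\circ)>\varepsilon\alpha(W^\circ),\qquad\beta^+(W)\le2\alpha(W)/\varepsilon.\tag{3.4}$$

To find them, take $L=2jQ$, with $Q$ so large that $3L(1+\varepsilon/4)^{1-Q}<a$. Put $I_n^i=(n-2ji,n]$ for $1\le i\le Q$. If no $i<Q$ satisfies

$$\alpha(I_n^{i+1})\le(1+\varepsilon/4)\alpha(I_n^i),\tag{3.5}$$

then $\alpha_n\le(1+\varepsilon/4)^{1-Q}\alpha((n-L,n])$. Summing over $J_m$ shows that these $n$ form a set with $d<a$.

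Hence, for arbitrarily large $m$, the $n\in B(\varepsilon,L)\cap J_m$ that satisfy (3.5) for some $i<Q$ have total weight greater than $a$. For such $n$ and $i$, set $W=I_n^{i+1}$ and $W^\circ=I_n^i$. Neither interval is $\varepsilon$-good, so (3.4) holds. Lemma 2.4 supplies the disjoint blocks.

*Step 2. Definition of the operators.* Let $H=\mathbb C\oplus X_1\oplus X_2\oplus\cdots$, where $X_j$ is a copy of $X$ with distinguished vector $e_j$. Let $f\equiv u=1\in\mathbb C$.

Consider a block $W$ of stage $j$ with right endpoint $n$. By (3.4) and continuity, some unimodular $z$ that is not a root of unity satisfies

$$|1-z|\,\Big|\sum_{k\in W^\circ}\alpha_kz^k\Big|>\varepsilon\alpha(W^\circ).$$

Thus $|1-z|>\varepsilon$, and we can choose a unimodular $\zeta$ with

$$\operatorname{Re}\sum_{k\in W^\circ}\alpha_k\zeta z^{k-n}>\frac\varepsilon2\,\alpha(W^\circ).\tag{3.6}$$

Let $R_W$ be the operator of Lemma 3.1 for $z,\zeta,X_j$.

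Let $\varphi_k=0$ at the first index of the ramp. Increase $\varphi_k$ by $\pi/(4j)$ per step until it reaches $\pi/4$ at the first index of the core, and keep it constant on the core. Put $v_k=v(\varphi_k,k-n)$ on the ramp and the core. Define $S_k$ as follows.

- At the $i$th index of the switch, $S_k=(1-i/j)R_{W'}+(i/j)R_W$, where $W'$ is the preceding block.
- On the ramp, $S_k=O_kR_W$. Here $O_k$ rotates the plane of $e_j$ and $q_{k+1-n}$ through $\pi/(4j)$, from $e_j$ towards $q_{k+1-n}$, and fixes its orthogonal complement.
- On the core, and afterwards until the next block, $S_k=R_W$.

For the very first block $W$, take $W'=W$, and use $R_W$ at all earlier indices and for $U_1$.

*Step 3. The conditions (R) and (Z) hold.* Every $S_k$ is nonexpansive and fixes $0$. During stage $j$, we have $\|S_{k+1}x-S_kx\|\le2\|x\|/j$. This gives (R).

Let $\{x'_k\}$ be bounded with $x'_k-S_kx'_k\to0$. If $R,R'$ are nonexpansive and fix $0$, and $S=(1-s)R+sR'$ with $0\le s\le1/2$, then

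$$\|Sx-Rx\|^2\le s(1-s)\|Rx-R'x\|^2\le\|x\|^2-\|Sx\|^2\le2\|x\|\,\|x-Sx\|.$$

Also $\|O_k-\mathrm{Id}\|\to0$. Hence there are blocks $W_k$ with $x'_k-R_{W_k}x'_k\to0$. By (3.2) and $|1-z|>\varepsilon$, it follows that $Px'_k\to0$.

The bounded vectors $(\mathrm{Id}-P)S_kx'_k$ lie in $X_{j-1}\oplus X_j$ with $j\to\infty$, so they tend weakly to $0$. Therefore $x'_k\rightharpoonup0$. This proves (Z) and $F(\{U_n\})=\{0\}$.

*Step 4. The iterates do not converge.* Let $\Delta_j$ be the interval from the first ramp index of stage $j$ to its last core index. Put $v_k=e_j$ at the indices of $\Delta_j$ outside the ramps and cores. By construction, $S_k(tv_k)=tv_{k+1}$ whenever $t\ge0$ and $k,k+1\in\Delta_j$. Using (3.3) in

$$p_{k+1}=\alpha_{k+1}u+b_kp_k+\gamma_{k+1}S_kp_k,$$

we obtain

$$\langle p_{k+1},v_{k+1}\rangle\ge\langle p_k,v_k\rangle+\alpha_{k+1}\langle u,v_{k+1}\rangle-\|p_k\|\big(\alpha_{k+1}+b_k\|v_{k+1}-v_k\|\big).\tag{3.7}$$

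By (3.4) and (3.6), the ramp and core of a block $W$ contribute at least

$$\frac1{\sqrt{10}}\Big(\frac\varepsilon2-\frac\varepsilon4\Big)\alpha(W^\circ)\ge\frac{\varepsilon}{16}\alpha(W)$$

to $\sum\alpha_k\langle u,v_k\rangle$. Indices with $v_k=e_j$ contribute zero. Furthermore, $v_{k+1}\ne v_k$ only if $k$ lies in a block, so $\sum b_k\|v_{k+1}-v_k\|\le12/\varepsilon$ by (3.4). Summing (3.7) yields

$$\frac{\varepsilon a}{16}\le\Big(5+\frac{12}\varepsilon\Big)\max_{k\in\Delta_j}\|p_k\|\quad\text{for every }j.$$

Thus $x_n\not\to0$. If $\{x_n\}$ had a strong limit, then (C2) and (C3) would give $x_n-U_nx_n\to0$, and (Z) would force that limit to be $0$. ∎

We next show that there is no other obstruction.

**Theorem 3.3.** *Assume (C1)–(C4) and (F). Let $\{U_n\}$ and $\{V_n\}$ be sequences of nonexpansive operators on a Hilbert space. Suppose that both satisfy (Z), that $\{U_n\}$ satisfies (R), and that $\Omega=F(\{U_n\})\cap F(\{V_n\})\ne\emptyset$. Then, for every contraction $f$ and every $x_1$, the sequence (1.2) converges strongly to the unique point $w=P_\Omega f(w)$.*

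*Proof.* We divide the argument into six steps.

*Step 1. Normalization and an energy inequality.* Let $\rho<1$ be the contraction constant. Let $\{x'_n\}$ be generated with the constant map $f(w)$ in place of $f$. Then

$$\|x_{n+1}-x'_{n+1}\|\le(1-(1-\rho)\alpha_n)\|x_n-x'_n\|+\rho\alpha_n\|x'_n-w\|.$$

By Lemma 2.3 with the weights $(1-\rho)\alpha_n$, it suffices to prove $x'_n\to w$. After translating and scaling, we may therefore assume that $w=0$, $f\equiv u$ and $\|u\|,\|x_1\|\le1$. Then $\|x_n\|\le1$ for all $n$, and $\langle u,p\rangle\le0$ for $p\in\Omega$.

The inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and the identity for the squared norm of a convex combination give

$$\begin{aligned}\|x_{n+1}\|^2\le{}&(1-\alpha_n)\|x_n\|^2+2\alpha_n\langle u,p_n\rangle\\&-\beta_n\gamma_n\|x_n-U_ny_n\|^2-\gamma_n\lambda_n(1-\lambda_n)\|x_n-V_nx_n\|^2.\end{aligned}\tag{3.8}$$

By Lemma 2.3, it remains to prove

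$$\limsup_{m\to\infty}\ \max_{I\subset J_m}\sum_{k\in I}\alpha_k\langle u,p_k\rangle\le0.\tag{3.9}$$

Put

$$r_k=\|p_k-S_kp_k\|,\qquad s_k=\|p_k-V_{k+1}p_k\|,\qquad\ell_k=b_kr_k^2+s_k^2.$$

We have $r_k\le\|p_k-S_ky_{k+1}\|+s_k$ and $\liminf\gamma_n\lambda_n(1-\lambda_n)>0$. Summing (3.8) therefore gives a constant $K$ such that

$$\sum_{k\in I}\ell_k\le K\tag{3.10}$$

for all intervals $I$ with $\alpha(I)\le3$ and $\min I$ sufficiently large. Directly from (1.2),

$$\|p_{k+1}-S_kp_k\|\le2\alpha_{k+1}+b_kr_k+s_k\le2\alpha_{k+1}+2\sqrt{\ell_k}.\tag{3.11}$$

*Step 2. The iterates locally follow one operator.* Fix $L$ and $\xi>0$. We claim that, for almost all $n$ and all $|k-n|\le L$,

$$\sqrt{\ell_k}\le\xi,\qquad\|p_{k+1}-S_np_k\|\le\xi,\qquad\sup_{\|x\|\le1}\|S_kx-S_nx\|\le\xi.\tag{3.12}$$

By (3.10), the number of indices within distance $L$ of $J_m$ at which $\ell_k$ exceeds a fixed positive threshold is bounded in $m$. Their $L$-neighborhoods have total weight tending to $0$, because $\alpha_n\to0$. The claim now follows from (3.11) and (R).

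Applying (3.12) with a larger $L$ and a smaller $\xi$, and using nonexpansiveness and $S_n0=0$, we also obtain, for almost all $n$,

$$D_h(k+1)\le D_h(k)+\xi,\qquad r_{k+1}\le r_k+\xi\qquad(0\le h\le L,\ |k-n|\le L).\tag{3.13}$$

*Step 3. Consequences of (Z).* Fix $\eta>0$. There are $\theta>0$ and $N$ such that $\langle u,x\rangle\le\eta$ whenever both of the following hold:

- $\|x-U_nx\|\le\theta$ for some $n\ge N$;
- $x$ is a convex combination of points $y$ of the unit ball, each satisfying $\|y-V_my\|\le\theta$ for some $m\ge N$.

Otherwise, counterexamples $x^{(i)}$ with $\theta\to0$ and $N\to\infty$ have, along a subsequence, a weak limit $x\in F(\{U_n\})$ with $\langle u,x\rangle\ge\eta$. Then $x\notin F(\{V_n\})$, so some vector $g$ satisfies $\langle g,x\rangle>\sup_{p\in F(\{V_n\})}\langle g,p\rangle$. From the $i$th convex combination choose $y^{(i)}$ with $\langle g,y^{(i)}\rangle\ge\langle g,x^{(i)}\rangle$. A weak cluster point of $\{y^{(i)}\}$ contradicts (Z) for $\{V_n\}$.

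Choose an integer $M\ge8/\theta^2$ and put $\bar p_n=M^{-1}\sum_{j=0}^{M-1}p_{n+j}$. By (3.12), for almost all $n$,

$$\|p_{n+j+1}-S_n\bar p_n\|^2\le\|p_{n+j}-\bar p_n\|^2+4/M\qquad(0\le j<M).$$

Average over $j$ and use the identity

$$\frac1M\sum_{j<M}\|p_{n+j}-S_n\bar p_n\|^2=\frac1M\sum_{j<M}\|p_{n+j}-\bar p_n\|^2+\|\bar p_n-S_n\bar p_n\|^2.$$

The sum telescopes and gives $\|\bar p_n-S_n\bar p_n\|^2\le8/M\le\theta^2$.

Call $n$ *active* if $r_n>\theta$. Since $s_k\le\sqrt{\ell_k}$, we have shown that, for almost all $n$,

$$\langle u,\bar p_n\rangle\le\eta,\qquad\text{and}\qquad\langle u,p_n\rangle\le\eta\ \text{ if $n$ is not active}.\tag{3.14}$$

So far (F) has not been used.

*Step 4. For each $\sigma\in(0,1)$ there is an $L$ such that, outside a set with $d\le\sigma$, every active $n$ is the right endpoint of a $\sigma$-flat interval of length at most $L$.*

Put $\Lambda=8K/(\theta^2\sigma)$ and $\varepsilon=\sigma/(1+\Lambda)$. By (F), choose $L$ with $d(B(\varepsilon,L))\le\sigma/2$. By (3.13), almost all active $n$ satisfy $r_k\ge\theta/2$ for $n-L<k\le n$. Let $E$ consist of those that lie outside $B(\varepsilon,L)$ but have no flat interval as required.

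Each $n\in E$ is the right endpoint of an $\varepsilon$-good interval $I_n$ of length at most $L$ that is not $\sigma$-flat. Hence $\beta^+(I_n)>\Lambda\alpha(I_n)$, and so

$$\alpha(I_n)\le\frac4{\Lambda\theta^2}\sum_{k\in I_n}\ell_k.$$

Lemma 2.4, applied to $E\cap J_m$, and (3.10) give $d(E)\le4K/(\Lambda\theta^2)=\sigma/2$.

*Step 5. For every $L$, almost all active $n$ are $L$-regular.*

Take $Q,\delta$ from Lemma 2.6 and fix any $L'$. By (3.13) with sufficiently small $\xi$, for almost all $n$, the positive increments of each $D_h$ with $h\le Q$ sum to at most $1$ over $|k-n|\le L'+Q$. Since $0\le D_h\le4$, its total variation there is at most $6$. By Lemma 2.6, the interval $(n-L',n]$ then contains at most

$$C_L=6(Q+1)(2Q+1)/\delta$$

indices that are not $L$-regular. This constant does not depend on $L'$.

Let $E$ be the set of active indices that are not $L$-regular. Given $\sigma$, let $L'$ be the length from Step 4. Outside a set with $d\le\sigma$, each $n\in E$ is the right endpoint of a $\sigma$-flat interval of length at most $L'$ containing at most $C_L$ points of $E$. Lemmas 2.4 and 2.5 give

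$$d(E)\le\sigma+6C_L\sqrt\sigma.$$

Letting $\sigma\to0$ proves the claim.

*Step 6. Proof of (3.9).* Fix $\sigma$ and take $L$ from Step 4. Let $G$ be the set of $(L+M)$-regular indices $n$ that are the right endpoint of a $\sigma$-flat interval $I_n$ of length at most $L$. By Steps 4 and 5, the active indices outside $G$ form a set with $d\le\sigma$.

For $n\in G$ and $0\le i<M$, inequality (2.2) gives

$$\Big\|\sum_{k\in I_n}\alpha_k(p_{k+i+1}-p_{k+i})\Big\|\le2\Phi(I_n)\le2\sigma\alpha(I_n).$$

Consequently,

$$\Big\|\sum_{k\in I_n}\alpha_k(\bar p_k-p_k)\Big\|\le2M\sigma\alpha(I_n).\tag{3.15}$$

Given an interval $I\subset J_m$, cover $G\cap I$ by disjoint intervals $I_n$, using Lemma 2.4. At most one of them is not contained in $I$, and its weight is $o(1)$ as $m\to\infty$. On the others, use (3.15) and the first bound of (3.14). At uncovered inactive indices, use the second bound. All exceptional terms satisfy $|\langle u,p_k\rangle|,|\langle u,\bar p_k\rangle|\le1$. Thus, uniformly in $I$,

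$$\sum_{k\in I}\alpha_k\langle u,p_k\rangle\le2\eta+4M\sigma+\sigma+o(1).$$

Let $m\to\infty$, then $\sigma\to0$, and finally $\eta\to0$. This proves (3.9). ∎

Together with Lemma 2.1, these two theorems settle the question for the GSCFPP.

**Theorem 3.4.** *Under (C1)–(C4), the following are equivalent.*

1. *Condition (F) holds.*
2. *For every problem (1.1) with nonempty solution set $\Omega$ in which $\{U_n\}$ and $\{T_n\}$ are nonexpansive and satisfy (R) and (Z), the algorithm (1.2)–(1.3) converges strongly to $w=P_\Omega f(w)$ for every contraction $f$ and every $x_1$.*
3. *Statement 2 holds without requiring (R) of $\{T_n\}$.*

*Proof.* Lemma 2.1 and Theorem 3.3 give $1\Rightarrow3$, and $3\Rightarrow2$ is immediate. Theorem 3.2, with $H_2=H_1$ and $A=T_n=\mathrm{Id}$, gives $2\Rightarrow1$. ∎

Call the control sequences *admissible* if these statements hold. Without relaxation, and for weights of order $1/n$, the criterion becomes simpler.

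**Corollary 3.5.** *Assume (C1)–(C4), $\beta_n=0$ and $\alpha_n=a_n/n$, where $0<\inf a_n\le\sup a_n<\infty$. The control sequences are admissible if and only if*

$$\lim_{L\to\infty}\limsup_{N\to\infty}\frac1{NL}\sum_{n\le N}\max_{|z|=1}\Big|(1-z)\sum_{h=1}^La_{n+h}z^h\Big|=0.\tag{3.16}$$

*Proof.* For large $m$, the ratio $(\max J_m)/m$ lies between two constants greater than $1$. Hence $d$ is comparable to upper natural density. Define $\Psi$ like $\Phi$, with $a_k$ in place of $\alpha_k$. For intervals $I$ of bounded length ending at $n$, we have $n\Phi(I)=\Psi(I)+o(1)$ and $n\alpha(I)\asymp|I|$.

Every large $n\in B(\varepsilon,L)$ satisfies $\Psi((n-L,n])\ge\frac12\varepsilon L\inf a_k$. Thus (3.16) implies (F) by Markov's inequality.

Conversely, assume (F) and choose $L_0$ so that $B=B(\varepsilon,L_0)$ has upper natural density at most $\varepsilon$. Cover $(n,n+L]\setminus B$ by disjoint $\varepsilon$-good intervals of length at most $L_0$, using Lemma 2.4. At most one of them protrudes. Since $\Psi$ is subadditive on disjoint unions, for large $n$,

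$$\Psi((n,n+L])\le C\big(\varepsilon L+L_0+|B\cap(n,n+L]|\big),$$

where $C$ depends only on $\sup a_k$. Average over $n$, divide by $L$, and let $L\to\infty$ and then $\varepsilon\to0$. ∎

The examples use three classical facts.

- Weyl's theorem: a nonconstant polynomial with irrational leading coefficient is equidistributed modulo $1$ [18].
- The Fejér–van der Corput theorem: $g(n)$ is equidistributed modulo $1$ if, for some $k\ge1$, $g^{(k)}(x)\to0$ monotonically and $x|g^{(k)}(x)|\to\infty$ [18].
- The Kusmin–Landau bound: $\sum_{n\in I}e^{2\pi ig(n)}=O(1/\delta)$ if $g'$ is monotone and stays at distance at least $\delta$ from $\mathbb Z$ on the range of summation [19].

**Theorem 3.6.** *Let $1<c<2$, $\alpha_n=(2+\cos n^c)/(3n)$, $\beta_n=0$, $\gamma_n=1-\alpha_n$ and $\lambda_n=\lambda\in(0,1)$.*

*(a) Let $\{U_n\}$ and $\{V_n\}$ be nonexpansive and satisfy (Z), with $\Omega\ne\emptyset$. If, uniformly for $y$ in bounded sets,*

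$$\|U_{n+1}y-U_ny\|+\|V_{n+1}y-V_ny\|=o(n^{c-2}),$$

*then (1.2) converges strongly to $w=P_\Omega f(w)$ for every contraction $f$ and every $x_1$.*

*(b) With $O(n^{c-2})$ in place of $o(n^{c-2})$, this is false, even for $V_n=\mathrm{Id}$ and rotations $U_n$ of the plane.*

*Proof.* (a) Steps 1–3 of Theorem 3.3 apply, so it suffices to prove (3.9). Choose $C$ with $J_m\subset[m,Cm]$. All estimates below are uniform over intervals $I\subset[m,2Cm]$.

The nonexpansive operators $U_n(\lambda\mathrm{Id}+(1-\lambda)V_n)$ change by $o(n^{c-2})$ per step on the unit ball, and $\alpha_n=o(n^{c-2})$. Hence $D_h(k+1)\le D_h(k)+o(k^{c-2})$ for each fixed $h$. It follows that $D_h(k)$, and therefore $\langle p_{k+h},p_k\rangle$, has total variation $o(m^{c-1})$ on $I$.

For fixed $h\ge1$, the Kusmin–Landau bound gives $\sum_{k\in I}e^{i((k+h)^c-k^c)}=O(m^{2-c})$. Summation by parts yields

$$\sum_{k\in I}e^{i((k+h)^c-k^c)}\langle p_{k+h},p_k\rangle=o(m).$$

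In the complexified space, replace $e^{ik^c}p_k$ by its average over $L$ consecutive indices and apply the Cauchy–Schwarz inequality. For each fixed $L$, this gives

$$\Big\|\sum_{k\in I}e^{ik^c}p_k\Big\|\le |I|/\sqrt L+o(m).$$

The sum is therefore $o(m)$, and partial summation gives $\sum_{k\in I}k^{-1}\cos(k^c)\langle u,p_k\rangle=o(1)$.

For the remaining part of $\alpha_k$, we use (3.14) and $1/k\le3\alpha_k$. For $I\subset J_m$,

$$\sum_{k\in I}\frac{\langle u,p_k\rangle}k=\sum_{k\in I}\frac{\langle u,\bar p_k\rangle}k+O(M/m)\le6\eta+o(1).$$

Since $\eta$ is arbitrary, (3.9) follows.

(b) The sequence $\vartheta_k=(k+1)^c-k^c$ is equidistributed modulo $2\pi$, and $\vartheta_{k+1}-\vartheta_k\asymp k^{c-2}$. Thus $\Gamma=\{k:\cos\vartheta_k\le0\}$ has density $1/2$, and its gaps near $k$ have length $\asymp k^{2-c}$. Set

$$\psi_k=\pi-\arcsin(\sin\vartheta_k)+\kappa_k.$$

Here $\kappa_k=0$ on $\Gamma$, so that $\psi_k\equiv\vartheta_k\pmod{2\pi}$ there. On each gap $G$, let $\kappa_k$ be the constant in $[0,2\pi/|G|)$ for which $\sum_G\psi_k\equiv\sum_G\vartheta_k\pmod{2\pi}$.

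Then $\psi_{k+1}-\psi_k=O(k^{c-2})$, and the distance from $\psi_k$ to $[\pi/2,3\pi/2]$ tends to $0$. The rotations $S_kx=e^{i\psi_k}x$ of $\mathbb C$, with $U_1=S_1$, therefore have the required variation and satisfy (Z), with common fixed point set $\{0\}$. Take $f\equiv1$.

By the choice of $\kappa_k$, there are unimodular $v_k$ with $v_{k+1}=e^{i\psi_k}v_k$ and $v_k=e^{ik^c}$ on $\Gamma$. They satisfy

$$\langle p_k,v_k\rangle=(1-\alpha_k)\langle p_{k-1},v_{k-1}\rangle+\alpha_k\operatorname{Re}v_k.$$

If $p_k\to0$, it follows that $\sum_{N<k\le2N}\alpha_k\operatorname{Re}v_k\to0$.

On the other hand, suppose that the consecutive ratios $\omega_k$ of a unimodular sequence satisfy $\omega_{k+1}-\omega_k\to0$. For fixed $L$, the average of its $L$ terms starting at $k$ then has modulus at most $\min\{1,2/(L|1-\omega_k|)\}+o(1)$. We apply this to three sequences.

- The ratios of $v_k$ eventually stay away from $1$.
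- The ratios of $v_ke^{ik^c}$ are $e^{2i\vartheta_k}$ on $\Gamma$ and $-1+o(1)$ off $\Gamma$.
- The sequence $v_ke^{-ik^c}$ equals $1$ on $\Gamma$ and has ratios $-e^{-2i\vartheta_k}+o(1)$ off $\Gamma$.

By equidistribution, their Cesàro means are $0$, $0$ and $1/2$. Hence $(2+\cos k^c)\operatorname{Re}v_k$ has mean $1/4$, and

$$\sum_{N<k\le2N}\alpha_k\operatorname{Re}v_k\to\frac{\log2}{12}.$$

Thus $x_n\not\to0$. ∎

**Corollary 3.7.** *Let $\beta_n=0$ and $\gamma_n=1-\alpha_n$, and assume (C4).*

*(a) The weights $\alpha_n=(2+\cos n^c)/(3n)$, $c>0$, are admissible if and only if $c<1$ or $c\ge2$.*

*(b) Let $\chi$ be the Liouville function. The weights $\alpha_n=a_n/n$, with $a_{2m-1}=2/3$ and $a_{2m}=(2+\chi(m))/3$, are admissible if and only if*

$$\lim_{L\to\infty}\limsup_{N\to\infty}\frac1{NL}\sum_{n\le N}\max_{|z|=1}\Big|\sum_{h=1}^L\chi(n+h)z^h\Big|=0.\tag{3.17}$$

Statement (3.17) is the local Fourier uniformity conjecture, written with iterated limits; see [12, 13]. We prove only the equivalence.

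*Proof.* (a) If $c<1$, then $\alpha_{n+1}/\alpha_n\to1$. If $c=1$, the choice $z=e^{-i}$ violates (3.16). The range $1<c<2$ is covered by Theorem 3.6(b), whose example does not depend on $\lambda_n$.

For $c\ge2$, we use

$$\max_{|z|=1}\Big|\sum_{h=1}^Le^{i(n+h)^c}z^h\Big|^2\le L+2\sum_{j=1}^{L-1}\Big|\sum_{h=1}^{L-j}e^{i((n+h+j)^c-(n+h)^c)}\Big|.$$

If $c=2$, the inner sum has modulus at most $\min\{L,1/|\sin j|\}$. The right side is then $o(L^2)$, since $j$ is equidistributed modulo $\pi$.

If $c>2$, every second difference of $n^c$ with nonzero steps is equidistributed modulo $2\pi$. This follows from Weyl's theorem for integer $c$ and from the Fejér–van der Corput theorem otherwise. The inner sum therefore has mean square $L-j$ in $n$, and the right side has upper mean at most $L+2L^{3/2}$.

The constant part of $a_n$ contributes at most $4/3$ to the maximum in (3.16). Hence (3.16) holds in both cases.

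(b) Up to an error of $4/3$, the maximum in (3.16) equals

$$\frac13\max_{|z|=1}|1-z|\,\Big|\sum_{n<2m\le n+L}\chi(m)z^{2m}\Big|.$$

Every point of the circle has a square root $z$ with $\sqrt2\le|1-z|\le2$. Thus (3.16) and (3.17) are equivalent. ∎

**Remark 3.8.** The use of right endpoints in (F) matters. Fix $s\in\mathbb Z$. For $j\ge2$, put $\alpha_{j^2}=1/j$ and $\beta_{j^2+s}=1/2$ whenever the index is positive, and let all other $\alpha_n,\beta_n$ vanish. An interval of bounded length ending at a large square $j^2$ has $\Phi=2\alpha=2/j$, and it can have $\beta^+>0$ exactly when $s\le1$. Under (C1) and (C4), these weights are therefore admissible if and only if $s\le1$.

For $s\ge2$, every counterexample must use nonlinear $U_n$. Indeed, $\|p_k\|\le\|p_{k-1}\|+\alpha_k$, so the counting argument of Step 2 of Theorem 3.3 shows that $\|p_k\|$ is nearly constant near almost every $n$. If $S_n$ is linear, the positive semidefinite form $\|x\|^2-\|S_nx\|^2$ is then small at the nearby $p_k$, and hence at their differences. By (3.12), for almost all squares $n$, the residual $r_n$ is arbitrarily close to $r_{n+s-1}\le\sqrt{2\ell_{n+s-1}}$, which is itself arbitrarily small. Almost no index is active, so (3.14) gives (3.9) and the algorithm converges. The operators in Theorem 3.2 thus cannot in general be taken linear.
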